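# Sharp Precision Envelopes for Nonmonotone Data Missing at Random: An Exact Formula and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Partly observed records can cost far more precision than an all-or-none analysis suggests. With 4% of entries missing, an exact example retains at worst 83.3% of the information if two variables are always lost together, and 21.6% if they may be lost separately. We study the largest efficiency bound over all missing-at-random mechanisms for $K$ blocks that share a family of patterns, a missingness rate, and a floor on the probability of a complete record. We assume a locally nonparametric model, an atomless always-observed covariate, and no structural zeros. For $\beta$-acyclic families, which include monotone dropout and every two-block problem, a backward recursion gives the adverse endpoint exactly. With unrestricted patterns and a fixed overall rate, the worst excess variance is at most $\binom{K+1}{\lfloor (K+1)/2\rfloor}/(K+1)$ times the value given by the recursion, and this constant is best possible. For every fixed family that is not $\beta$-acyclic and every rational floor, approximating the endpoint within some constant factor is NP-hard. All results concern population quantities.

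**Keywords:** efficiency bound; hypergraph acyclicity; missing at random; nonmonotone missingness; positivity; sharp bounds

## 1. Introduction

Missingness is usually reported as a percentage of empty entries. Suppose that a cohort collects a screening test and a later biomarker, and that 4% of these entries are absent. Some patients lack both measurements, while others returned for the second only after a reassuring result on the first. How much precision can the investigator count on, knowing the percentage and the possible patterns but not the mechanism?

Nakamura [1] answers this question when a single block is either present or absent. Under missing at random (MAR), that article finds the range of efficiency bounds compatible with a rate and a probability floor. For atomless covariates, its Theorem 4 expresses the adverse endpoint as an upper-tail integral of the residual influence variance. Partly observed blocks are excluded, and multi-stage monotone missingness is listed as future work.

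Two difficulties arise with several blocks. First, the loss of one block can depend on the value of another, so the single-block endpoint need not be conservative. Second, the efficiency bound is defined through the inverse of an information operator [2,3]. This inverse generally has no closed form, and recent work approximates it for a given mechanism [4]. We show that for a large class of patterns the worst bound can be found without inverting the operator.

Earlier optimization over mechanisms mainly concerns the favorable direction. Wang et al. [5] choose two-phase designs, and Chiba and Morikawa [6] use a variational form of the bound to obtain optimal inclusion probabilities. These are convex minimization problems, whereas the adverse endpoint maximizes a convex function and so depends on the extreme mechanisms. Robins and Gill [7] introduced randomized monotone mechanisms, which reveal variables one at a time, and showed that they do not exhaust MAR. Gill and Grünwald [8] described the extreme coarsening-at-random mechanisms on finite spaces, and Mathur et al. [9] give a mechanistic characterization of MAR. A related distinction between decision trees and subcube partitions appears in query complexity [10,11]. Here we determine how much that distinction matters for worst-case precision.

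Three theorems are proved, under the assumptions of a locally nonparametric model, an atomless covariate and no structural zeros. Theorem 1 gives the attained adverse endpoint for every $\beta$-acyclic pattern family. It contains Theorem 4 of [1] and allows several rates to be fixed at once. Theorem 2 brackets the endpoint for every family and finds the optimal constant for unrestricted patterns. Theorem 3 shows that every other family admits a counterexample to the formula and makes the endpoint NP-hard to approximate. Proposition 1 supplies the favorable endpoint by standard duality. The proofs follow the main text as Supplementary Sections S1–S7.

## 2. Estimand-Specific Information with Several Blocks

### 2.1. Data Structure and Assumptions

Let $Z=(W,X_1,\dots,X_K)$ have law $P$ on a product of standard Borel spaces. Write $[K]=\{1,\dots,K\}$ and $Z_r=(W,(X_k)_{k\in r})$. We observe $(R,Z_R)$, where $R$ is either $[K]$ or a member of a given nonempty family $\mathcal R$ of proper subsets of $[K]$. The scalar target $\theta$ has complete-data canonical gradient $\varphi\in L_2^0(P)$. Put

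$$V_{\rm full}=E\varphi^2,\qquad b_r=\operatorname{Var}(\varphi\mid Z_r).$$

**Assumption 1 (locally nonparametric MAR model).** For each $r\in\mathcal R$, $P(R=r\mid Z)=\pi_r(Z_r)$. The complete-data tangent space is $L_2^0(P)$, and the mechanism is variation independent of $P$.

**Assumption 2 (atomless covariate).** The law of $W$ has no atoms.

**Assumption 3 (no structural zeros).** For some probability kernels $\nu_k$, the law $P$ has the same null sets as $\nu=P_W(dw)\prod_k\nu_k(w,dx_k)$.

Assumption 3 holds when the blocks have a positive conditional density on a product set. It places no bound on the strength of their dependence.

### 2.2. Efficiency Bounds and Information Retention

Let $\pi_{[K]}=1-\sum_{r\in\mathcal R}\pi_r$, and suppose that $\pi_{[K]}\ge\pi_L$ for a fixed $\pi_L\in(0,1)$. The information operator on $L_2(P)$ is

$$M_\pi h=\pi_{[K]}h+\sum_{r\in\mathcal R}\pi_rE(h\mid Z_r).$$

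It is self-adjoint and fixes constants. It also satisfies

$$\pi_LI\le M_\pi\le I,\qquad \langle h,(I-M_\pi)h\rangle=\sum_{r\in\mathcal R}E\{\pi_r\operatorname{Var}(h\mid Z_r)\}.\tag{1}$$

Under Assumption 1, the efficient influence function equals $E(M_\pi^{-1}\varphi\mid Z_r)$ on $\{R=r\}$ ([2]; [3], Chapter 10). The efficiency bound is therefore

$$V(\pi)=\langle\varphi,M_\pi^{-1}\varphi\rangle .\tag{2}$$

As in [1], information retention is $V_{\rm full}/V(\pi)$.

## 3. Sharp Precision Envelopes at Fixed Rates

### 3.1. Admissible Mechanisms

Fix vectors $c_r\in\mathbb R^J$ and define the rate of $\pi$ as $\sum_{r\in\mathcal R}c_rE\pi_r$. The choice $c_r=1-|r|/K$ gives the *overall rate*, the expected fraction of missing blocks. Other choices fix the rate of each block or the frequency of each pattern. For $q$ in $Q=(1-\pi_L)\operatorname{conv}(\{0\}\cup\{c_r:r\in\mathcal R\})$, let

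$$\Pi(q)=\Big\{\pi:\ \pi_r(Z_r)\ge0,\ \ \sum_{r\in\mathcal R}\pi_r\le1-\pi_L\ \text{a.s.},\ \ \sum_{r\in\mathcal R}c_rE\pi_r=q\Big\}.$$

The endpoints $V^-(q)$ and $V^+(q)$ are the infimum and supremum of $V$ over $\Pi(q)$.

A *$\beta$-cycle* consists of $m\ge3$ patterns $e_1,\dots,e_m\in\mathcal R$ and distinct blocks $v_1,\dots,v_m$ such that

$$e_i\cap\{v_1,\dots,v_m\}=\{v_i,v_{i+1}\},$$

with indices taken modulo $m$. A family without one is *$\beta$-acyclic*.

Every family with $K\le2$ is $\beta$-acyclic. So is every family of intervals in an ordering of the blocks. Indeed, the leftmost $v_i$ would have both cycle neighbors to its right, and the interval reaching the farther would contain the nearer. Interval families cover monotone dropout and dropout combined with late entry.

A *sequential rule* sees $W$, reads blocks one at a time, and stops at a set in $\mathcal R\cup\{[K]\}$. Each decision may use the values already seen and a random seed independent of $Z$. The rule is *pure* if it uses no seed. Its stopping probabilities given $Z$ are written $\sigma_r(Z_r)$.

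For $\lambda\in\mathbb R^J$, set $U_{[K]}=0$ and define, in decreasing order of $|S|$,

$$U_S=\max\Big\{\,b_S-\lambda\cdot c_S,\ \ \max_{k\notin S}E(U_{S\cup\{k\}}\mid Z_S)\Big\},\tag{3}$$

omitting the first entry when $S\notin\mathcal R$. Finally, put

$$\Gamma(\lambda)=EU_\emptyset,\qquad G(q)=\frac1{\pi_L}\inf_{\lambda\in\mathbb R^J}\{\lambda\cdot q+(1-\pi_L)\Gamma(\lambda)\}.\tag{4}$$

The function $G$ is concave. For the overall rate, (4) is a convex minimization in one variable.

### 3.2. Best Admissible Allocation

For $h\in L_2(P)$, define $\Gamma_h^-$ in the same way as $\Gamma$, with minima replacing the maxima in (3) and $\operatorname{Var}(h\mid Z_S)$ replacing $b_S$.

**Proposition 1 (favorable endpoint).** Under Assumption 1, for each $q\in Q$ the value $V^-(q)$ is attained and $\{V(\pi):\pi\in\Pi(q)\}$ is an interval. If Assumption 3 also holds and $\mathcal R$ is $\beta$-acyclic, then

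$$V^-(q)=\sup_{h\in L_2(P),\ \lambda\in\mathbb R^J}\big\{2E(\varphi h)-Eh^2+\lambda\cdot q+(1-\pi_L)\Gamma_h^-(\lambda)\big\}.\tag{5}$$

Supplementary Section S4 gives the proof. Formula (5) still optimizes over a function $h$. The adverse endpoint needs no such optimization.

### 3.3. Worst Admissible Allocation

**Theorem 1 (exact adverse endpoint).** Suppose that Assumptions 1–3 hold and $\mathcal R$ is $\beta$-acyclic. Then, for every $q\in Q$,

$$V^+(q)=V_{\rm full}+G(q).\tag{6}$$

The maximum is attained by $\pi=(1-\pi_L)\sigma$ for a pure sequential rule $\sigma$. The attainable efficiency bounds form exactly the interval $[V^-(q),V^+(q)]$. If $\mathcal R$ is totally ordered by inclusion, Assumption 3 can be dropped.

Thus one worst mechanism fully observes a random fraction $\pi_L$ of the units and applies a deterministic decision tree to the rest. The proof is in Supplementary Sections S1–S4.

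For $K=1$ and the overall rate, $\Gamma(\lambda)=E(b_\emptyset-\lambda)_+$. Write $a=q/(1-\pi_L)$ and let $Q_b$ be the quantile function of $b_\emptyset$. The upper-tail identity of Rockafellar and Uryasev [12] gives

$$G(q)=\Big(\frac1{\pi_L}-1\Big)\inf_\lambda\{\lambda a+E(b_\emptyset-\lambda)_+\}=\Big(\frac1{\pi_L}-1\Big)\int_{1-a}^1Q_b(u)\,du .$$

This recovers the endpoint in Theorem 4 of [1].

### 3.4. General Pattern Families

Give nonnegative weights $t_{\mathcal B}$ to the $\beta$-acyclic subfamilies $\mathcal B\subseteq\mathcal R$ so that $\sum_{\mathcal B\ni r}t_{\mathcal B}\ge1$ for every $r\in\mathcal R$. Let $\chi=\chi(\mathcal R)\ge1$ be the least possible total weight, and define

$$\chi_K=\frac1{K+1}\binom{K+1}{\lfloor (K+1)/2\rfloor}.$$

**Theorem 2 (bracket for every family, with the optimal constant for unrestricted patterns).** Suppose that Assumptions 1–3 hold.

(i) For every $\mathcal R$ we have $\chi\le\chi_K$, and for every $q\in Q$,

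$$G(q)\le V^+(q)-V_{\rm full}\le\chi\,G(q/\chi).\tag{7}$$

(ii) If $\mathcal R$ contains all proper subsets of $[K]$ and $q$ is the overall rate, then

$$V^+(q)-V_{\rm full}\le\chi_K\,G(q).\tag{8}$$

For each $K$ and each $\pi_L\in(0,1)$, no smaller constant makes (8) true for all such laws, estimands and rates.

For $K=1,\dots,6$ the constants are $1,\ 1,\ 3/2,\ 2,\ 10/3,\ 5$. For even $K$ they are the Catalan numbers. Supplementary Section S4 proves the inequalities, and Section S6 proves optimality.

### 3.5. Necessity of Acyclicity

In a *finite instance*, $W$ is uniform on $(0,1)$ and independent of $X=(X_1,\dots,X_K)$. The law of $X$ is given as a table of positive rational probabilities on a finite product set. The estimand is the probability of a listed event for $X$, and $q\in Q$ is a rational overall rate. Such instances satisfy Assumptions 2 and 3.

**Theorem 3 (dichotomy).** Fix $K$, $\mathcal R$ and a rational $\pi_L\in(0,1)$, and work under Assumption 1.

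(i) Formula (6) holds for all finite instances if and only if $\mathcal R$ is $\beta$-acyclic.

(ii) If $\mathcal R$ is $\beta$-acyclic, $V^+(q)$ can be computed exactly in polynomial time on finite instances. Otherwise there is $\gamma>0$ such that approximating $V^+(q)$ within a factor $1+\gamma$ on finite instances is NP-hard.

The smallest hard family is $\{\{1,2\},\{1,3\},\{2,3\}\}$, in which each record lacks at most one of three variables. Supplementary Section S7 contains the proof.

### 3.6. Precision Phases

Following [1], call $q$ *guaranteed* for a variance limit $V_{\rm lim}$ when $V^+(q)\le V_{\rm lim}$. Under the conditions of Theorem 1, this happens exactly when $G(q)\le V_{\rm lim}-V_{\rm full}$. Formula (5) then separates the allocation-sensitive rates from those at which no mechanism meets the limit.

For any family, Theorem 2 shows that $q$ is guaranteed if $\chi G(q/\chi)\le V_{\rm lim}-V_{\rm full}$. It is not guaranteed if $G(q)>V_{\rm lim}-V_{\rm full}$.

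## 4. Illustration

Let $W$ be uniform and independent of $(X_1,X_2)$, and let $X_1$ be Bernoulli with mean $0.1$. Given $X_1$, let $X_2$ be centered normal, with variance $9.1$ if $X_1=1$ and $0.1$ otherwise. For $\theta=EX_2$ we have $V_{\rm full}=1$. Take $\pi_L=0.2$ and overall rate $q=0.04$.

If the variables can only be lost together, then $\mathcal R=\{\emptyset\}$ and $b_\emptyset=1$. Hence $V^+=1+0.04/0.2=1.2$, and the worst retention is 83.3%.

Now allow all patterns. At $\lambda=2$, recursion (3) gives $U_{\{1\}}=8.1X_1$, $U_{\{2\}}=0$ and $\Gamma(2)=0.81$. By Theorem 1,

$$V^+\le1+5(0.08+0.8\times0.81)=4.64 .$$

The mechanism $\pi_{\{1\}}=0.8X_1$ has rate $0.04$ and attains this value. The worst retention is therefore 21.6%. An 80% requirement is guaranteed in the first class and can fail badly in the second.

## 5. Discussion

The pattern family is a necessary input to a precision guarantee, along with the estimand, rate and floor. Treating several variables as one block can overstate the guarantee. For acyclic families, the correct value requires only conditional variances and iterated conditional means.

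The results have several limits. Estimation of $G$ and confidence statements are not treated. The recursion can have $2^K$ states, so the polynomial-time claim is for fixed $K$. If $W$ has atoms, the upper bounds remain valid, because their proofs do not use Assumption 2, but they need not be attained. Finally, we prove that the constant is optimal for unrestricted patterns, and we do not claim that $\chi(\mathcal R)$ is optimal for each individual family.

## 6. Conclusions

Under Assumptions 1–3, the single-block adverse endpoint extends to an exact, attained formula for all $\beta$-acyclic pattern families. The same formula brackets the endpoint for every other family. For those families, an exact polynomial-time evaluation would imply $\mathrm P=\mathrm{NP}$.

## Supplementary Materials: Proofs

Throughout, $\kappa=1/\pi_L-1$, and sums over $r$ range over $\mathcal R$.

### S1. A Linear Upper Bound

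**Lemma 1.** Every admissible $\pi$ satisfies

$$V(\pi)-V_{\rm full}\le B(\pi):=\pi_L^{-1}\sum_rE(\pi_rb_r).$$

Equality holds if $\pi=(1-\pi_L)\sigma$ with every $\sigma_r\in\{0,1\}$.

*Proof.* For $t\in[\pi_L,1]$,

$$t^{-1}-1\le(1-t)/\pi_L,\tag{9}$$

with equality at both endpoints. The spectral theorem gives $M_\pi^{-1}-I\le(I-M_\pi)/\pi_L$. The inequality follows from (1) and (2).

If $\sigma_r\in\{0,1\}$, the map $h\mapsto\sigma_r\{h-E(h\mid Z_r)\}$ is a product of commuting orthogonal projections. These maps have orthogonal ranges because $\sum_r\sigma_r\le1$. Thus $I-M_\pi$ is $1-\pi_L$ times an orthogonal projection. The spectrum of $M_\pi$ lies in $\{\pi_L,1\}$, where (9) is an equality. ∎

### S2. Optimization over Sequential Rules

This step uses the occupation-measure method for constrained decision processes [13] and Lindenstrauss's extreme-point argument for Lyapunov's theorem [14].

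**Lemma 2.** Let the $b_r$ in (3) be any integrable functions of $Z_r$, and let $a=q/(1-\pi_L)$ with $q\in Q$. Over sequential rules with $\sum_rc_rE\sigma_r=a$,

$$\max\sum_rE(\sigma_rb_r)=\inf_\lambda\{\lambda\cdot a+\Gamma(\lambda)\}.$$

Under Assumption 2, a pure rule attains the maximum.

*Proof.* **Flows.** Given $Z$, let $i_S$ be the probability that at some time the rule has read exactly $S$. Let $\omega_{S,k}$ be the probability that it does so and next reads $k$. For a fixed seed these events are determined by $Z_S$. Hence $i_S$, $\omega_{S,k}$ and $\sigma_S$ are nonnegative functions of $Z_S$, and

$$i_\emptyset=1,\qquad i_S=\sum_{k\in S}\omega_{S\setminus\{k\},k}\ \ (S\neq\emptyset),\qquad i_S=\sigma_S+\sum_{k\notin S}\omega_{S,k}.\tag{10}$$

Here $\sigma_S=0$ unless $S\in\mathcal R\cup\{[K]\}$.

Call any nonnegative solution with this measurability a *flow*. Every flow comes from a rule, namely the one that uses the probabilities $\sigma_S/i_S$ and $\omega_{S,k}/i_S$ at $S$ and takes any permitted action when $i_S=0$. Flows thus have entries in $[0,1]$ and form a weak-* compact convex subset of a product of $L_\infty$ spaces. Their image under

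$$F\mapsto\Big(\sum_rc_rE\sigma_r,\ \sum_rE(\sigma_rb_r)\Big)\tag{11}$$

is compact and convex. Rules that draw a pattern in advance show that $a$ is feasible.

**Duality.** For $S\ne[K]$, (3) and (10) give

$$E(i_SU_S)\ge E\{\sigma_S(b_S-\lambda\cdot c_S)\}+\sum_{k\notin S}E(\omega_{S,k}U_{S\cup\{k\}}),$$

where the first term on the right is zero for $S\notin\mathcal R$. Summing over $S$ and cancelling yields

$$\Gamma(\lambda)\ge\sum_rE\{\sigma_r(b_r-\lambda\cdot c_r)\}.$$

The rule that always takes a maximizing action in (3) gives equality. The upper boundary of the image of (11) is concave and upper semicontinuous, so the Fenchel–Moreau theorem gives the stated formula.

**Purification.** By the Krein–Milman theorem, the set of maximizing flows at rate $a$ has an extreme point $F$. Suppose that some entry $\sigma_S$ or $\omega_{S,k}$ is not almost surely $0$ or $1$, and take $|S|$ minimal. Then $i_S\in\{0,1\}$. For some $\epsilon>0$, two actions at $S$ therefore both have probability at least $\epsilon$ on a $Z_S$-measurable event of positive probability.

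On this event, shift probability $\epsilon$ between the two actions in either direction, keeping all other decision probabilities fixed. The flow is affine in the decision probabilities at $S$, so we obtain flows $F\pm F'$ with $F'\ne0$. By (10), $F\pm g(W)F'$ are also flows whenever $|g|\le1$.

By Assumption 2, the event $\{E(\|F'\|\mid W)>0\}$ splits into $J+2$ events of positive probability determined by $W$. Choose $g$ constant on each, zero elsewhere and not identically zero, so that $gF'$ contributes zero to all $J+1$ coordinates of (11). Scale it so that $|g|\le1$. Then $F\pm gF'$ are distinct maximizers, contradicting extremality. Hence $F$ has entries in $\{0,1\}$ and comes from a pure rule. ∎

### S3. Acyclic Mechanisms Are Sequential

Every $\beta$-acyclic family on a nonempty finite ground set has a *nest point*, an element $v$ such that the members containing $v$ are totally ordered by inclusion [15,16]. Eliminating nest points is a known algorithmic technique [17]. We use it to construct a rule.

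**Lemma 3.** Suppose that Assumption 3 holds and $\mathcal R$ is $\beta$-acyclic. Any functions $\sigma_r(Z_r)\ge0$ with $\sum_r\sigma_r\le1$ almost surely are the stopping probabilities of a sequential rule. For a family totally ordered by inclusion, Assumption 3 is unnecessary.

*Proof.* Work almost everywhere with respect to $\nu$, using versions of $\sigma_r$ with values in $[0,1]$. We use induction on the ground set, which is now itself allowed to belong to the family. The claim is that some procedure stops at each $r$ with probability $\sigma_r$ and otherwise *gives up*. Reading all remaining blocks after giving up then proves the lemma. The claim is immediate for an empty ground set.

Let $v$ be a nest point, contained in the members $e_1\subset\dots\subset e_n$, where possibly $n=0$. Put $g_0=0$ and

$$g_j=\operatorname*{ess\,sup}_{x_v}\sum_{i\le j}\sigma_{e_i},$$

with the essential supremum taken under $\nu_v(w,\cdot)$. As a limit of $L_p$ norms, $g_j$ is a measurable function of $Z_{e_j\setminus\{v\}}$. Also $g_j\ge g_{j-1}$. Fubini's theorem gives

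$$\sum_{i\le j}\sigma_{e_i}\le g_j,\qquad g_n+\sum_{r\not\ni v}\sigma_r\le1 .\tag{12}$$

The family $\{r\setminus\{v\}:r\in\mathcal R\}$ is $\beta$-acyclic, since a cycle in it would lift to $\mathcal R$. On this family define

$$\sigma'_s=\sigma_s1\{s\in\mathcal R\}+\sum_{j}(g_j-g_{j-1})1\{s=e_j\setminus\{v\}\}.$$

These are nonnegative functions of $Z_s$ with sum at most one, so by induction a procedure realizes them.

Run that procedure. When it would stop at $s$, stop with probability $\sigma_s1\{s\in\mathcal R\}/\sigma'_s$. Otherwise $s=e_j\setminus\{v\}$ for a unique $j$, and we read $v$ to arrive at $e_j$. This route reaches $e_j$ with probability $g_j-g_{j-1}$.

Whenever the procedure is at $e_j$, stop with probability

$$\frac{\sigma_{e_j}}{g_j-\sum_{i<j}\sigma_{e_i}},$$

where $0/0=0$. This is a function of $Z_{e_j}$ and lies in $[0,1]$ by (12). If the procedure does not stop, it reads $e_{j+1}\setminus e_j$, or gives up when $j=n$. Induction on $j$ shows that the total probability of reaching $e_j$ equals the denominator. It therefore stops there with probability $\sigma_{e_j}$.

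For a nested family $e_1\subset\dots\subset e_n$, read along the chain and stop at $e_j$ with probability $\sigma_{e_j}/(1-\sum_{i<j}\sigma_{e_i})$. This uses no support assumption. ∎

### S4. Proposition 1, Theorem 1 and the Inequalities in Theorem 2

*Proof of Proposition 1.* By (1) and (2),

$$V(\pi)=\sup_h\Big[2E(\varphi h)-Eh^2+\sum_rE\{\pi_r\operatorname{Var}(h\mid Z_r)\}\Big].$$

The bracket is concave and norm continuous in $h$. It is affine and weak-* continuous in $\pi$ on the compact convex set $\Pi(q)$. Thus $V$ is lower semicontinuous and attains its minimum, as in [6]. Since $M_\pi\ge\pi_LI$, the bound is continuous along segments of $\Pi(q)$, so its range is an interval.

Sion's minimax theorem permits interchanging the minimum over $\pi$ and the supremum over $h$. In the acyclic case, Lemma 3 identifies $\Pi(q)$ with $1-\pi_L$ times the sequential rules of rate $q/(1-\pi_L)$. Lemma 2, with rewards $-\operatorname{Var}(h\mid Z_r)$ and $\lambda$ replaced by $-\lambda$, evaluates the inner minimum and gives (5). ∎

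*Proof of Theorem 1.* By Lemmas 2 and 3, $B(\pi)\le G(q)$ for every $\pi\in\Pi(q)$. Lemma 1 gives $V^+(q)\le V_{\rm full}+G(q)$. The pure maximizer in Lemma 2 gives equality in Lemma 1. Proposition 1 supplies the rest of the interval. ∎

*Proof of (7), (8) and $\chi\le\chi_K$.* The pure maximizer is admissible for any family, which proves the lower bound in (7).

Take optimal weights $t_{\mathcal B}$. Subfamilies of acyclic families are acyclic, so by moving weight to subfamilies we may assume $\sum_{\mathcal B\ni r}t_{\mathcal B}=1$ for every $r$.

For $\pi\in\Pi(q)$, let $\pi^{\mathcal B}$ keep the components in $\mathcal B$ and set the others to zero. It is admissible at some rate $q_{\mathcal B}\in Q$, and $\sum t_{\mathcal B}q_{\mathcal B}=q$. By Lemma 3 it is $1-\pi_L$ times a sequential rule, so $B(\pi^{\mathcal B})\le G(q_{\mathcal B})$. Lemma 1 and concavity give

$$V(\pi)-V_{\rm full}\le\sum_{\mathcal B}t_{\mathcal B}B(\pi^{\mathcal B})\le\sum_{\mathcal B}t_{\mathcal B}G(q_{\mathcal B})\le\chi\,G(q/\chi).$$

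Next, order the blocks uniformly at random. The members of $\mathcal R$ that are empty or are intervals form an acyclic family. A set of size $k\ge1$ is an interval with probability

$$\frac{K-k+1}{\binom Kk}=\frac{K+1}{\binom{K+1}k}\ge\frac1{\chi_K}.$$

Multiplying the law of this random family by $\chi_K$ shows that $\chi\le\chi_K$.

Finally, take the setting of (ii). Every sequential rule satisfies

$$\sum_rE(\sigma_rb_r)\le\sum_rE\big[\sigma_r\{\varphi-E(\varphi\mid W)\}^2\big]\le Eb_\emptyset ,$$

with equality for the rule that stops at once. The concave function $G$ is therefore maximal at the right end of $Q=[0,1-\pi_L]$, and hence nondecreasing. Now (7) implies (8). ∎

### S5. From Packings to Efficiency Bounds

The remaining results use one construction and the overall rate. A *cell* $(r,y)$, with $r\in\mathcal R$, is the set $\{x:x_r=y\}$. A *configuration* consists of:

- a finite alphabet $\mathcal A$;
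- a set $\mathcal C$ of *marked* cells with values in $\mathcal A$, whose patterns belong to an antichain of nonempty sets;
- a nonempty set $T\subseteq\mathcal A^K$ of *test points*, each lying in a marked cell;
- a set $\mathcal S\subseteq\mathcal C$ of *scored* cells, and a positive integer $\Lambda$.

A *packing* is a vector $u\in[0,1]^{\mathcal C}$ with $s_u(x):=\sum_{C\ni x}u_C\le1$ for all $x\in\mathcal A^K$. It is *tight* if $s_u=1$ on $T$. Define

$$\Phi(u)=\kappa\Lambda\sum_{x\in T}s_u(x)+\sum_{C\in\mathcal S}f(u_C),\qquad f(t)=\frac1{1-(1-\pi_L)t}-1 .$$

Put $N=\Lambda|T|+|\mathcal C|$, so that $0\le\Phi\le\kappa N$. Let $\tau$ be the largest number of test points covered by the marked cells at which a single pure rule on $\mathcal A^K$ stops.

**Lemma 4.** There is a constant $C_0=C_0(K,\pi_L)$ with the following property. For each configuration and integer $L\ge C_0N$, there are a finite instance and a number $H$ with $HV_{\rm full}\le N$ such that, for $\delta=C_0N^{3/2}L^{-1/2}$:

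(a) $H\{V^+(q)-V_{\rm full}\}\le\max_u\Phi(u)+\delta$, the maximum being over packings;

(b) $H\{V^+(q)-V_{\rm full}\}\ge\Phi(u)-\delta$ for every tight packing $u$;

(c) $HG(q)\le\kappa\Lambda\tau+\delta$ if $\mathcal S=\emptyset$.

For fixed $K$, the instance and $H$ are computable in time polynomial in the size of the configuration and $\log L$.

*Proof.* Implied constants depend only on $K$ and $\pi_L$.

**Step 1: the instance.** Let $\mathcal X=(\mathcal A\cup\{*,\dagger\})^K$, and regard cells as subsets of $\mathcal X$. A packing still satisfies $s_u\le1$ on $\mathcal X$, because replacing new symbols by letters of $\mathcal A$ cannot remove a point from a marked cell.

The *anchor* of a marked cell $(r,y)$ is $y$ padded with $*$. The *score point* of a scored cell is $y$ padded with $\dagger$. By the antichain condition, each such point lies in no other marked cell. Define a measure $\mu$ by the following masses.

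| Point | Mass |
|---|---|
| Test point | $\Lambda$ |
| Score point | $1$ |
| Anchor | $L$ |
| Point in no marked cell | $L^3$ |
| Any other point | $1/(L\lvert\mathcal X\rvert)$ |

Put $H=\mu(\mathcal X)$. The all-$*$ point shows that $H\ge L^3$. Let $X$ have law $\mu/H$, and set $q=L^2/H\le1/L$. For large $C_0$ this is below $(1-\pi_L)/K$, so $q\in Q$.

Let $Y$ indicate the test and score points, and take $\theta=EY$. Then $HV_{\rm full}\le\|Y\|_\mu^2\le N$.

For fixed $W$, a mechanism is an array $p=(p_C)$ indexed by cells. Its operator on $L_2(\mu)$ is

$$M_p=p_{[K]}+\sum_Cp_CP_C,$$

where $p_{[K]}(x)=1-\sum_{C\ni x}p_C$ and $P_C$ is the orthogonal projection onto the span of $1_C$. The operator $M_\pi$ acts separately at each value of $W$ and fixes constants. Hence

$$H\{V(\pi)-V_{\rm full}\}=E\,D(p^W),\qquad D(p)=\langle Y,(M_p^{-1}-I)Y\rangle_\mu\ge0 .$$

For operators $M,M'\ge\pi_LI$, the resolvent identity gives

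$$|\langle Y,(M^{-1}-M'^{-1})Y\rangle_\mu|\le N\pi_L^{-2}\|M-M'\|.\tag{13}$$

**Step 2: heavy cells.** Call a cell *light* if it is contained in a marked cell, and *heavy* otherwise. If $(r,y)$ is heavy, then $y$ padded with $*$ lies in no marked cell, so the cell has mass at least $L^3$. Since $c_r\ge1/K$, the rate constraint implies

$$\sum_{C\ \rm heavy}Ep_C^W\le K/L .$$

Setting these entries to zero changes $M_p$ in norm by at most their sum. By (13), it changes $E\,D(p^W)$ by $O(N/L)$.

**Step 3: light cells.** Let $p$ vanish on heavy cells, and put $u_C=p_C/(1-\pi_L)$ for marked $C$. Then $u$ is a packing.

A light cell $C$ contains at most one anchor. Define its *core* $C^\circ$ to be that anchor if there is one. Otherwise let $C^\circ=C\cap\{Y=1\}$ if this set is nonempty, and $C^\circ=C$ if it is empty. In each case,

$$\|P_C-P_{C^\circ}\|=\{\mu(C\setminus C^\circ)/\mu(C)\}^{1/2}\le(2N/L)^{1/2}.$$

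Obtain $M^\circ$ from $M_p$ by replacing each $P_C$ with $P_{C^\circ}$. Then $\pi_LI\le M^\circ\le I$. Cells with the same pattern are disjoint, so

$$\|M_p-M^\circ\|\le2^K(2N/L)^{1/2}.$$

An unmarked light cell fixes a coordinate that a marked cell containing it leaves free. If it contains an anchor, that coordinate is $*$, and the cell misses $\{Y=1\}$. If it contains a score point, that coordinate is $\dagger$, and its core is that point alone. If it meets $T$, its core is its intersection with $T$. The core of a marked cell is its anchor.

Consequently, the functions supported on $T$ form an invariant subspace of $M^\circ$, and

$$M^\circ1_T=\{1-(1-\pi_L)s_u\}1_T .$$

The indicator of the score point of $C$ is an eigenvector with eigenvalue $1-(1-\pi_L)u_C$. Applying (9) on the subspace supported on $T$ gives

$$\langle Y,\{(M^\circ)^{-1}-I\}Y\rangle_\mu\le\Phi(u).\tag{14}$$

If $u$ is tight, then $M^\circ1_T=\pi_L1_T$ and equality holds. By (13), $D(p)$ differs from the left side of (14) by $O(N^{3/2}L^{-1/2})$. Together with Step 2, this proves (a).

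By Lemmas 1 and 2, $G(q)$ is the excess variance of $(1-\pi_L)\sigma$ for a pure rule $\sigma$. At each value of $W$, the corresponding $u$ indicates the marked cells at which that rule stops. If $\mathcal S=\emptyset$, then $\Phi(u)\le\kappa\Lambda\tau$, which proves (c).

**Step 4: matching the rate.** For a tight packing $u$, set $p_C=(1-\pi_L)u_C$ on marked cells and $p_C=0$ elsewhere. The union of the marked cells has mass at most $L|\mathcal C|+N+1\le L^2$. This mechanism thus has rate at most $q$.

A constant mechanism giving probability $1-\pi_L$ to one pattern has rate at least $(1-\pi_L)/K$. Use it on a $W$-event of probability $O(1/L)$, and use $p$ elsewhere, so that the rate is exactly $q$. Since $D\ge0$ and $\Phi\le\kappa N$, the equality case of (14) proves (b). ∎

### S6. Optimality of the Constant in Theorem 2

For $K\le2$ we have $\chi_K=1$, and optimality follows from the lower bound in (7). Let $K\ge3$, $k=\lfloor(K+1)/2\rfloor$ and $d=K-k+1\ge2$.

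Take a prime field $\mathbb F$ with $|\mathbb F|>\max\{K,2^{\binom Kk}\}$. For each $r$ of size $k$, define the divided difference

$$\psi_r(x)=\sum_{i\in r}x_i\prod_{j\in r\setminus\{i\}}(i-j)^{-1}.$$

These forms are parity checks of a Reed–Solomon code. They vanish on the evaluation vectors of polynomials of degree at most $k-2$, which form a subspace of dimension $k-1$. Their span therefore has dimension at most $d$.

For each set of $d+1$ forms, fix one nontrivial linear relation. There are fewer than $|\mathbb F|$ such relations, so some vector $(z_r)$ satisfies none of them. Take $\mathcal A=\mathbb F$ and mark the cells $(r,y)$ with $|r|=k$ and $\psi_r(y)=z_r$. Every point lies in at most $d$ marked cells. Hence $u\equiv1/d$ is a packing.

For $|S|=k-1$ and $y\in\mathbb F^S$, there is a unique point extending $y$ that satisfies the $d$ equations indexed by $S\cup\{j\}$, $j\notin S$. Let $T$ be the set of these points. Each lies in exactly $d$ marked cells, so $u$ is tight.

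The patterns of those $d$ cells intersect in $S$. Distinct pairs $(S,y)$ thus give distinct points, and

$$|T|=\binom K{k-1}|\mathbb F|^{k-1}.$$

A marked cell with pattern $r$ contains exactly $k$ test points, one for each $S\subset r$ of size $k-1$.

A pure rule has at most $|\mathbb F|^{k-1}$ nodes at which $k-1$ blocks have been read. At each of them, at most one value of the next block completes a marked cell. Therefore $\tau\le k|\mathbb F|^{k-1}$.

Apply Lemma 4 with $\mathcal S=\emptyset$ and $\Lambda=1$, and let $L\to\infty$. By (b) and (c), any constant valid in (8) is at least

$$\frac{|T|}{\tau}\ge\frac1k\binom K{k-1}=\chi_K .\qquad∎$$

### S7. Proof of Theorem 3

Suppose first that $\mathcal R$ is acyclic. Theorem 1 gives (6). In a finite instance, averaging a flow over $W$ preserves its rate and reward. Thus $G(q)$ is the value of a rational linear program consisting of (10) and the rate constraint. For fixed $K$ this program has polynomial size, so its value is computable in polynomial time.

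Now let $e_1,\dots,e_m$ and $v_1,\dots,v_m$ form a $\beta$-cycle, and put $d=m-1\ge2$.

**Step 1: graphs as configurations.** Consider a directed graph with layers indexed modulo $m$, in which every arc goes from one layer to the next. Let $\mathcal A$ consist of its vertices and a symbol $0$. For an arc $(y,z)$ leaving layer $i$, mark the cell with pattern $e_i$ that has $x_{v_i}=y$, $x_{v_{i+1}}=z$, and all other fixed coordinates equal to $0$. The $e_i$ form an antichain.

Identify a choice of one vertex per layer with the point having those vertices at $v_1,\dots,v_m$ and zeros elsewhere. It lies exactly in the cells of the arcs among the chosen vertices. Any point of $\mathcal A^K$ lies in at most $m$ marked cells, and it lies in $m$ only when their arcs form a directed $m$-cycle.

**Step 2: rings, and part (i).** A *ring* is a directed cycle of length $m^2$. Its test points are its $m^2$ windows of $m$ consecutive vertices, each containing $d$ arcs.

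Suppose that the slacks $1-s_u(x)$ of these windows sum to at most $\eta$. Comparing consecutive windows gives $|u_i-u_{i+d}|\le\eta$. Since $\gcd(d,m^2)=1$, every arc of the ring satisfies

$$u_i=1/d+O(\eta).\tag{15}$$

For a single ring, $u\equiv1/d$ is a tight packing, and by (15) it is the only one. A pure rule gives a packing with entries in $\{0,1\}$, so $\tau\le m^2-1$. Lemma 4 with $\mathcal S=\emptyset$, $\Lambda=1$ and large $L$ gives $V^+(q)>V_{\rm full}+G(q)$. This proves (i).

**Step 3: the hard problem.** The PCP theorem [18] gives $\epsilon>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from formulas in which every assignment violates at least a fraction $3\epsilon$ of the clauses.

We use the standard reduction to one-in-three satisfiability, a problem due to Schaefer [19]. Replace $x\vee y\vee z$ by the clauses $(\neg x,a,b)$, $(y,b,c)$ and $(\neg z,c,a')$, with new variables $a,b,c,a'$. Each new clause requires exactly one true literal. The three can be satisfied together exactly when $x\vee y\vee z$ is true. It is therefore NP-hard to distinguish satisfiable one-in-three instances with $n$ clauses from those in which every assignment violates at least $\epsilon n$ clauses.

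**Step 4: the graph.** Begin with three layers. Create an arc from layer 1 to layer 2 for each variable and a directed triangle for each clause, all vertex disjoint. Assign the arcs of each clause triangle to its three literals.

Join each clause arc to its variable arc by a *strip*. This is a directed path $y_0,\dots,y_{\ell+1}$ whose first arc is the variable arc, whose last arc is the clause arc, and whose other vertices are new. Choose $\ell\in\{6,\dots,11\}$ so that the layers match, with $\ell$ odd for a positive literal and even for a negated one. Add the *return arcs* $(y_{j+2},y_j)$ for $0\le j<\ell$.

No strip adds an arc between two original vertices, and no new vertex is adjacent to both ends of its strip. The only triangles are therefore the clause triangles and the triples of consecutive strip vertices.

Replace each layer-3 vertex by a directed path through layers $3,\dots,m$, attaching incoming arcs to its first vertex and outgoing arcs to its last. Directed $m$-cycles now correspond exactly to the former triangles.

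Call the return arcs and the arcs of these replacement paths *rigid*. Complete each rigid arc to its own ring using $m^2-2$ new vertices. A directed cycle through one of these vertices has length greater than $m$. Thus no new $m$-cycle appears, and each ring window contains exactly $d$ arcs.

Let $T$ consist of the $m$-cycles and the ring windows, and let $\mathcal S$ be the clause arcs. Different clauses share only variable arcs and their endpoints. Hence $T$ splits into sets $T_1,\dots,T_n$ of bounded size, where $T_j$ holds the test points of clause $j$, its strips and their rings.

**Step 5: local equations.** For a packing $u$, write $t=d\,u$ and $\eta_j=\sum_{x\in T_j}\{1-s_u(x)\}$. By (15), the rigid arcs of clause $j$ have $t=1+O(\eta_j)$. A strip cycle has $m-2$ rigid arcs and a clause cycle has $m-3$. Hence consecutive strip arcs $C,C'$ and the clause arcs $C_1,C_2,C_3$ satisfy

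$$t_C+t_{C'}=1+O(\eta_j),\qquad t_{C_1}+t_{C_2}+t_{C_3}=2+O(\eta_j).\tag{16}$$

Regard $t$ on a variable arc as the value of that variable, and $1-t$ as the value of its negation. By the parity of $\ell$, each clause arc then carries one minus the value of its literal, up to $O(\eta_j)$.

**Step 6: satisfiable instances.** Given a satisfying assignment, put $t=1$ on all ring arcs and let $t\in\{0,1\}$ alternate along each strip, starting from the value of the variable. Every $m$-cycle and every window has total $d$. Every other point lies in at most $d$ marked cells. This gives a tight packing with value

$$\Phi^*=\kappa\Lambda|T|+2nf(1/d).$$

**Step 7: far from satisfiable instances.** Since $f''\ge2(1-\pi_L)^2$,

$$f(t/d)\le tf(1/d)-\alpha t(1-t)\quad(0\le t\le1),\qquad\alpha=(1-\pi_L)^2/d^2 .$$

For the arcs of clause $j$, put $\bar t_i=\min(t_{C_i},1)$. Nonnegativity and (16) give $\bar t_i=t_{C_i}+O(\eta_j)$. Because $f$ is Lipschitz on $[0,1]$,

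$$\sum_{i=1}^3f(u_{C_i})\le2f(1/d)-\alpha\sum_{i=1}^3\bar t_i(1-\bar t_i)+A\eta_j,$$

where $A$ depends only on $m$ and $\pi_L$. Fix $\Lambda$ with $\kappa\Lambda\ge A+1$. Then

$$\Phi^*-\Phi(u)\ge\sum_{j=1}^n\Delta_j,\qquad\Delta_j=\eta_j+\alpha\sum_{i=1}^3\bar t_i(1-\bar t_i)\ge0 .$$

Declare a variable true when its arc has $t\ge1/2$. Each arc of clause $j$ has $t$ within $O(\Delta_j)$ of $\{0,1\}$. If $\Delta_j$ is below a sufficiently small constant $\gamma_0>0$, then (16) shows that the three rounded values sum to $2$. Each also equals one minus the truth value of its literal, so the clause is satisfied.

If every assignment violates at least $\epsilon n$ clauses, every packing therefore has $\Phi(u)\le\Phi^*-\gamma_0\epsilon n$.

**Step 8: conclusion.** Here $N=O(n)$. Apply Lemma 4 with $L$ a sufficiently large constant multiple of $N^3$, so that $\delta\le\gamma_0\epsilon/4$. The construction takes polynomial time.

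Put $\Theta=HV_{\rm full}+\Phi^*$, a computable number of size $O(n)$. Satisfiable instances have $HV^+(q)\ge\Theta-\gamma_0\epsilon n/4$. The others have $HV^+(q)\le\Theta-3\gamma_0\epsilon n/4$. The relative gap is bounded below by a positive constant. An approximation within $1+\gamma$, for small enough $\gamma$, distinguishes the two cases. This proves (ii). ∎
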